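# The memory of backward variational encoders for general state space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Excess risk bounds for variational autoencoders in state space models contain an approximation term. It is controlled by assuming that every variational backward kernel is within $\epsilon$ of the exact one in Kullback–Leibler divergence. When these kernels are read from a recurrent state, we ask how large this state must be. We consider Gaussian transitions and emissions truncated to cubes of dimensions $d$ and $p$. Writing $\ell=\log(1/\epsilon)$, we prove that the logarithm of the least number of encoder states is equivalent to
$$\kappa_{d,p}\,\ell\,(\ell/\log\ell)^{d/(d+1)},$$
where $\kappa_{d,p}$ is explicit and depends only on the two dimensions. The upper bound holds for all bounded mean functions, uniformly over observation sequences. The lower bound holds for almost all weights of dense tanh decoders, even when accuracy is required only on average. We deduce the order of the smallest width of a real-valued encoder state with Lipschitz readout.

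## 1 Introduction

Given the observations, the latent chain of a state space model is Markov in reverse time, and its backward kernels depend only on past observations. Campbell et al. (2021) and Chagneux et al. (2024) built variational families with this structure. For such families, Gassiat and Le Corff (2023) proved an oracle inequality for the maximizer of the evidence lower bound. Their Assumption H7 asks that each variational kernel be within $\epsilon$ of the exact one, which bounds their approximation term by $(T+1)\epsilon$ for sequences $Y_{0:T}$. They also suggest computing the kernels from a recurrent state $s_t=\mathsf{RNN}(s_{t-1},y_t)$. This raises the question of how much information $s_t$ must hold for a given $\epsilon$ to be attainable.

Exact finite-dimensional filters are known to be exceptional (Chaleyat-Maurel and Michel, 1984; Ferrante and Runggaldier, 1990), while recurrent networks can approximate filters (Bishop and Bonilla, 2023). These results do not give the optimal size of an approximate state. The closest work is that of Marzen and Crutchfield (2017), who bound the number of nearly optimal predictive features through fractal dimensions of the law of the filter. For a finite latent space, this leads to $O(\ell)$ bits, where $\ell=\log(1/\epsilon)$.

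For a continuous latent space, two constructions are standard. One may keep a window of $O(\ell)$ observations and rely on filter stability (see Kara and Yüksel, 2022), which takes $O(\ell^2)$ bits. One may also keep a polynomial expansion of the predictive density. For the models below, this takes $O(\ell(\ell/\log\ell)^d)$ bits, as in Kolmogorov and Tikhomirov (1959). We know of no earlier lower bound that is superlinear in $\ell$.

We show that both counts can be improved in every dimension, and we identify the optimum.

- For truncated Gaussian models with bounded means, we construct an encoder that is $\epsilon$-accurate at all times and for all observations. The logarithm of its number of states is at most $(\kappa_{d,p}+o(1))\,\ell(\ell/\log\ell)^{d/(d+1)}$, see Theorem 3.1(i).
- When the means are dense tanh networks, we prove that this is optimal for almost all weights, including the constant, see Theorem 3.1(ii).
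- For real-valued states with Lipschitz readout, we show that the required width has order $(\ell/\log\ell)^{d/(d+1)}$, see Corollary 3.2.

Both bounds come from estimating the minors of the derivative of the filter with respect to past observations. Three classical ideas are used. Exterior products control the size of attractors (Douady and Oesterlé, 1980). Jacobian bounds control covering numbers of polynomial images (Yomdin, 1983). Subharmonicity transfers a lower bound from complex to real parameters (Herman, 1983).

Section 2 describes the model and the encoders. Section 3 contains the results and Section 4 discusses their limits. The supporting proofs are in Appendices A, B and C.

## 2 State space model and recurrent encoders

Let $\mathsf X=[-1,1]^d$ and $\mathsf Y=[-1,1]^p$. Let $\mu$ and $\nu$ be centered nondegenerate Gaussian laws conditioned on $\mathsf X$ and $\mathsf Y$, with Laplace transforms $Z_\mu$ and $Z_\nu$. Densities are taken with respect to these measures unless stated otherwise. The chain $(X_t)$ has initial density $\zeta$, and the transition and emission densities are
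$$m(x,x')=\frac{e^{u(x)\cdot x'}}{Z_\mu(u(x))},\qquad g^y(x)=\frac{e^{v(x)\cdot y}}{Z_\nu(v(x))}.$$
These are truncated Gaussian laws with fixed covariances. The functions $u$ and $v$ are the means before truncation, multiplied by the precision matrices. Such truncations are also used by Tadić and Doucet (2019).

Define
$$A_y\eta(x')=\int\eta(x)g^y(x)m(x,x')\,\mu(\mathrm dx),\qquad U_y\eta=\frac{A_y\eta}{\mu(A_y\eta)}.$$
The predictive densities are $\eta_0=\zeta$ and $\eta_{t+1}=U_{y_t}\eta_t$. The filtering density is $\phi_t\propto\eta_tg^{y_t}$, and the backward kernel is
$$b_{t-1|t}(x',x)=\phi_{t-1}(x)\,m(x,x')/\eta_t(x').$$
The smoothing law $\Phi_{0:T}$ has density $\phi_T(x_T)\prod_{t=1}^Tb_{t-1|t}(x_t,x_{t-1})$.

An *encoder with $S$ states* starts from a fixed $s_{-1}$ and computes $s_t=F_t(s_{t-1},y_t)$ in a set of cardinality $S$. It returns the law $Q_{0:T}$ with density
$$q_T(s_T;x_T)\prod_{t=1}^Tq_{t-1|t}(s_t;x_t,x_{t-1}).$$
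The maps and densities are only required to be measurable. By the chain rule,
$$\mathrm{KL}(Q_{0:T}\|\Phi_{0:T})=\mathrm{KL}(q_T\|\phi_T)+\sum_{t=1}^Td_t,\tag{1}$$
where
$$d_t=\mathbb E_{Q_{0:T}}\,\mathrm{KL}\big(q_{t-1|t}(s_t;X_t,\cdot)\,\|\,b_{t-1|t}(X_t,\cdot)\big).$$

We consider two accuracy requirements.

- The encoder is *uniformly $\epsilon$-accurate* if $\mathrm{KL}(q_T\|\phi_T)\le\epsilon$ and $\mathrm{KL}(q_{t-1|t}(s_t;x,\cdot)\|b_{t-1|t}(x,\cdot))\le\epsilon$ for all $1\le t\le T$, all $x$ and all observations. This is the requirement of H7 for the decoder at hand. Let $S(\epsilon)$ be the least number of states of such an encoder whose maps depend neither on $t$ nor on $T$.
- The encoder is *$\epsilon$-accurate on average at length $T$* if $\mathbb E\,\mathrm{KL}(Q_{0:T}\|\Phi_{0:T})\le(T+1)\epsilon$ when $Y_{0:T}$ follows the model. Let $S_T(\epsilon)$ be the least number of states of such an encoder, whose maps may depend on $t$ and $T$.

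By (1), $S_T(\epsilon)\le S(\epsilon)$ for every $T$.

## 3 Main results

### 3.1 Notations

We write $\|\cdot\|$ for the supremum norm and $\mathrm{vol}$ for Lebesgue measure. Positive constants $c,C$ may depend on the model and change from line to line. Set $\Gamma(0)=0$ and
$$\Gamma(k)=\frac{d\,(d!)^{1/d}}{p(d+1)(2d+1)}\,k^{2+1/d}\log k,\qquad H(L)=\max_{k\in\mathbb N}\{kL-\Gamma(k)\}.$$
Elementary calculus shows that, as $L\to\infty$,
$$H(L)\sim\frac{d+1}{2d+1}\,k_LL,\qquad k_L=\left(\frac{p(d+1)^2}{d\,(d!)^{1/d}}\,\frac{L}{\log L}\right)^{d/(d+1)},\tag{2}$$
and that $kL-\Gamma(k)\sim H(L)$ whenever $k\sim k_L$. In particular, $H(\ell/2)\sim\kappa_{d,p}\,\ell(\ell/\log\ell)^{d/(d+1)}$ with
$$\kappa_{d,p}=\frac{d+1}{4d+2}\left(\frac{p(d+1)^2}{2d\,(d!)^{1/d}}\right)^{d/(d+1)}.$$

### 3.2 Assumptions

**H1** The functions $u$, $v$ and $\log\zeta$ are bounded and measurable.

Under H1, the densities $\zeta$, $m$ and $g$ take values in some interval $[\sigma_-,\sigma_+]\subset(0,\infty)$. Let $\mathcal D$ be the set of probability densities on $\mathsf X$ with values in this interval. Each $U_y$ maps $\mathcal D$ into itself and contracts Hilbert's projective metric by a fixed factor $\rho\in(0,1)$ (Birkhoff, 1957). On $\mathcal D$, this metric is equivalent to the supremum distance. Hence
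$$\|U_{y_1}\cdots U_{y_n}\eta-U_{y_1}\cdots U_{y_n}\eta'\|\le C\rho^n\|\eta-\eta'\|,\qquad\eta,\eta'\in\mathcal D.\tag{3}$$

**H2** The functions $u$ and $v$ are two dense networks with tanh hidden layers and affine output layers. Each has at least one hidden layer. The hidden widths are at least $d$ for $u$ and at least $p$ for $v$.

Under H2, $\theta\in\mathbb R^{d_\theta}$ collects the weights and biases of both networks. Multiplying the outputs by the covariance matrices is an invertible linear change of $\theta$. Null sets are therefore the same if the networks represent the means instead.

### 3.3 Memory bounds and consequences

**Theorem 3.1.** *Let $\ell=\log(1/\epsilon)\to\infty$.*

*(i) Under H1,*
$$\log S(\epsilon)\le(\kappa_{d,p}+o(1))\;\ell\,(\ell/\log\ell)^{d/(d+1)}.$$

*(ii) Under H1 and H2, for Lebesgue-almost every $\theta$,*
$$\inf_{T\ge\ell}\log S_T(\epsilon)\ge(\kappa_{d,p}-o(1))\;\ell\,(\ell/\log\ell)^{d/(d+1)}.$$

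Some weights must be excluded in (ii). For example, if $u$ is constant, the latent states are independent and $O(\ell)$ bits suffice.

*Proof.* (i) Let $\mathcal A\subset\mathcal D$ be the set of all predictive densities, over all times and observations. It is invariant under every $U_y$. Let $\delta=e^{-L}$. By Proposition B.1, there is a $\delta$-net $\mathcal N\subset\mathcal A$ containing $\zeta$, with $\log|\mathcal N|\le(1+o(1))H(L)$.

Round $y_t$ to a point $\hat y_t$ of a grid of mesh $\delta$ in $\mathsf Y$. Set $\hat\eta_0=\zeta$, and let $\hat\eta_{t+1}$ be a point of $\mathcal N$ nearest to $U_{\hat y_t}\hat\eta_t$. Then $\|\hat\eta_{t+1}-U_{y_t}\hat\eta_t\|\le C\delta$. Telescoping and (3) give $\|\hat\eta_t-\eta_t\|\le C\delta$ for all $t$.

Take $s_t=(\hat\eta_{t-1},\hat y_{t-1},\hat y_t)$, with a blank symbol for negative indices. This is a time-homogeneous recursion on at most $|\mathcal N|(C/\delta)^{2p}$ states. Define
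$$q_{t-1|t}(s_t;x',\cdot)\propto\hat\eta_{t-1}\,g^{\hat y_{t-1}}\,m(\cdot,x'),\qquad q_T(s_T;\cdot)\propto\hat\eta_T\,g^{\hat y_T}.$$
The ratios of these densities to $b_{t-1|t}(x',\cdot)$ and $\phi_T$ are uniformly $1+O(\delta)$. Since $\mathrm{KL}\le\chi^2$, all the divergences are at most $C\delta^2$. Choosing $L=\ell/2+C$ proves (i).

(ii) Fix $\theta$ as in Proposition B.2 and a small $\beta>0$. Put $L=\ell/2$ and $r=e^{-(1-\beta)L}$. Choose $k\sim k_L$ in the set $\mathcal K$ of that proposition, and let $n$ be as in Proposition B.3. By (2), $n=o(L)$ and $L=o(k^3)$. Consider an encoder with
$$\log S\le H(L)-2\beta kL.$$

Fix $t\in[n,T]$ and freeze all observations outside the window $y_{t-n:t-1}$. Let $G$ be the set of windows given by Proposition B.3 for $\eta=\eta_{t-n}$, the window being read in reverse order. For each state $s$, let $E_s$ be the set of windows in $G$ for which $s_t=s$ and $d_t\le r^2$.

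Later states depend on the window only through $s_t$. On $E_s$, the kernel $q_{t-1|t}$ and the law of $X_t$ under $Q_{0:T}$ are therefore fixed. Take two windows in $E_s$, with exact backward kernels $b$ and $b'$. Pinsker's inequality and the triangle inequality give a point $x'$ such that
$$\|b(x',\cdot)-b'(x',\cdot)\|_{L^1(\mu)}\le3r.$$
The filter $\phi_{t-1}$ is the normalization of $b(x',\cdot)/m(\cdot,x')$. The two filters are thus within $Cr$ in $L^1(\mu)$, and the two values of $\eta_t$ are within $Cr$ in supremum norm. Proposition B.3 yields
$$\mathrm{vol}(E_s)\le\exp\{-H(L)+\beta kL+o(kL)\}.$$

For small $\epsilon$, the sets $E_s$ have total volume at most $1/4$, whereas $\mathrm{vol}(G)\ge1/2$. So $d_t>r^2$ on a set of windows of volume at least $1/4$. Given the latent chain and the other observations, the window has Lebesgue density at least $c^n$. Therefore
$$\mathbb E\,d_t\ge c^nr^2/4=\epsilon\,e^{2\beta L-o(L)}\ge4\epsilon,$$
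uniformly in $t$, $T$ and the encoder. If $T\ge\ell$, summing over $t\in[n,T]$ in (1) gives more than $(T+1)\epsilon$. Since $kL=O(H(L))$ and $\beta$ is arbitrary, (ii) follows. ∎

Without a regularity constraint, a single real number can store any finite state. We therefore fix $a>0$ and $\vartheta\in(0,1)$, and call an encoder *regular of width $W$* if three conditions hold. Its states lie in $[-1,1]^W$, all its densities are at least $\vartheta$, and
$$\sup_{t,x}\|q_{t-1|t}(s;x,\cdot)-q_{t-1|t}(s';x,\cdot)\|_{L^1(\mu)}\le\epsilon^{-a}|s-s'|_\infty.$$

**Corollary 3.2.** *Assume H1 and H2. For almost every $\theta$, a regular encoder that is $\epsilon$-accurate on average at some length $T\ge\ell$ satisfies*
$$W\ge\Big(\frac{2\kappa_{d,p}}{1+2a}-o(1)\Big)(\ell/\log\ell)^{d/(d+1)}.$$
*This holds even if each $s_t$ is an arbitrary measurable function of $y_{0:T}$. Conversely, under H1 and for $\vartheta$ small enough, there is a uniformly $\epsilon$-accurate regular recurrent encoder with*
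$$W\le(\kappa_{d,p}/a+o(1))(\ell/\log\ell)^{d/(d+1)}.$$

*Proof.* In the proof of (ii), replace the states by the cells of a partition of $[-1,1]^W$ into cubes of side at most $r\epsilon^a$. At most $(3\epsilon^{-a}/r)^W$ cells are needed, and the variational kernel varies by at most $r$ on each. Under $Q_{0:T}$, the density of $X_t$ is at least $\vartheta$. So $d_t\le r^2$ implies that the $\mu$-average of the $L^1$ distance between the variational and exact kernels is at most $r\sqrt{2/\vartheta}$. The diameter bound $Cr$ follows as before. Hence
$$W\log(3\epsilon^{-a}/r)\ge H(L)-2\beta kL,$$
which gives the lower bound as $\beta\to0$.

For the converse, place the states of (i) on a grid of spacing $4\epsilon^a$ in $[-1,1]^W$. On the ball of radius $2\epsilon^a$ around each of them, interpolate linearly in the radius between its densities and the constant density $1$. Use the density $1$ elsewhere. ∎

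### 3.4 Applications

**Functional autoregressive models.** Let $d=p=1$, and let both means have the form $x\mapsto\theta_1\tanh(\theta_2x+\theta_3)+\theta_4$, with separate coefficients. For almost all values of the eight coefficients,
$$\log S(\epsilon)\sim\frac{\sqrt2}{3}\,\frac{\log^{3/2}(1/\epsilon)}{\sqrt{\log\log(1/\epsilon)}}.$$
Deeper or wider networks, and other noise variances, give the same equivalent.

**Excess risk bounds.** With $N$ training sequences, the term $(T+1)\epsilon$ in Corollary 3.2 of Gassiat and Le Corff (2023) equals $1/N$ when $\ell=\log(N(T+1))$. By Theorem 3.1, a state of $o(\ell^2)$ bits reaches this accuracy in every fixed dimension.

**Gaussian and bidirectional encoders.** The lower bounds do not restrict the shape of the variational kernels, so they cover truncated Gaussian kernels. Corollary 3.2 also covers states computed by bidirectional or attention networks.

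## 4 Discussion

We have determined, to first order, the memory that backward encoders need in truncated Gaussian state space models. The result concerns memory alone. The optimal encoder is a lookup table with non-Gaussian kernels, and we make no claim about its number of parameters or the cost of learning it. The $o(1)$ terms depend on the model and may decay very slowly.

Two questions remain open. The first is to describe the exceptional weights. The second is to treat untruncated models, where the answer must depend on the means at infinity, since linear Gaussian models admit the Kalman filter.

## A A covering inequality adapted from Yomdin (1983)

Inequalities of the following type go back to Vitushkin and Yomdin. We give a proof because we need the dependence on the dimensions. It uses the bound of Milnor (1964): a subset of $\mathbb R^n$ defined by polynomial equations of degree at most $D$ has at most $(2D)^n$ connected components.

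**Lemma A.1.** *Let $F=(P_1/P_0,\dots,P_N/P_0)$, where the $P_i$ are polynomials of degree at most $D\ge1$ and $P_0>0$ on $[-1,1]^n$. Suppose that the $k\times k$ minors of the Jacobian of $F$ are bounded by $V_k$ on this cube, and set $V_0=1$. Then, for all $\delta>0$, the set $F([-1,1]^n)$ is covered by at most*
$$(2nND)^{Cn}\max_{0\le k\le n}V_k\delta^{-k}$$
*cubes of side $\delta$, where $C$ is universal.*

*Proof.* View $F$ as a function on the torus $\mathbb T=\{(y,z)\in\mathbb R^{2n}:y_i^2+z_i^2=1\text{ for all }i\}$ that depends only on $y$. Its image is unchanged. For $I\subset\{1,\dots,N\}$, write $F_I=(F_i)_{i\in I}$ and $k=|I|$.

*Volumes of projections.* If $k>n$, then $\mathrm{vol}\,F_I(\mathbb T)=0$. Suppose $1\le k\le n$. For a linear form $f$ on $\mathbb R^{2n}$, define
$$\mathcal Z=\{(\omega,\lambda)\in\mathbb T\times\mathbb R^k:\ \mathrm df=\lambda\cdot\mathrm dF_I\text{ on the tangent space at }\omega\}.$$
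Every cotangent vector at $\omega$ is the restriction of some $f$. By parametric transversality, we may choose $f$ so that $\mathcal Z$ is a smooth $k$-dimensional manifold, possibly empty.

On a nonempty regular fiber of $F_I$, the form $f$ attains a minimum, and Lagrange multipliers lift that point to $\mathcal Z$. By Sard's theorem, $F_I(\mathcal Z)$ therefore contains almost all of $F_I(\mathbb T)$. The area formula gives
$$\mathrm{vol}\,F_I(\mathbb T)\le\int_{\mathcal Z}\Big|\bigwedge_{i\in I}\mathrm dF_i\Big|\le V_k\sum_{|J|=k}\int_{\mathcal Z}\Big|\bigwedge_{j\in J}\mathrm dy_j\Big|.$$
After multiplication by $P_0^2$, the equations of $\mathcal Z$ have degree at most $2D+1$ in at most $3n$ variables. A regular fiber of $y_J:\mathcal Z\to[-1,1]^k$ is discrete, so it has at most $(4D+2)^{3n}$ points. A second use of the area formula gives
$$\mathrm{vol}\,F_I(\mathbb T)\le4^n(4D+2)^{3n}V_k.\tag{4}$$

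*Counting cubes.* Shift the grid of mesh $\delta$ in $\mathbb R^N$ uniformly at random. Call *level set* a nonempty set $\{F_I=e\}\subset\mathbb T$, where each $e_i$ is a grid value. For $I=\emptyset$, this is $\mathbb T$. For $I\ne\emptyset$, the expected number of level sets is $\delta^{-k}\,\mathrm{vol}\,F_I(\mathbb T)$. Each level set has at most $(4D)^{2n}$ components.

Let $B$ be a closed grid cube meeting $F(\mathbb T)$. Choose $\omega\in F^{-1}(B)$ so that the set $I$ of indices for which $F_i(\omega)$ is a grid value has maximal cardinality. Let $\mathcal C$ be the component of $\{F_I=F_I(\omega)\}$ containing $\omega$. The set $\mathcal C\cap F^{-1}(B)$ is closed, and by maximality it is also open in $\mathcal C$. So $F(\mathcal C)\subset B$, and the coordinates outside $I$ avoid grid values on $\mathcal C$. Each pair $(I,\mathcal C)$ thus arises from at most $2^{|I|}$ cubes.

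There are at most $(N+1)^n$ sets $I$ with $|I|\le n$. Summing over them and using (4) bounds the expected number of cubes as claimed. ∎

## B Additional proofs

**Multi-indices.** Enumerate $\mathbb N^d$ in graded lexicographic order, $0=\alpha_0\prec\alpha_1\prec\cdots$. This order is compatible with addition. Set $\gamma_j=\sum_{i<j}\log(|\alpha_i|!)$, with $\gamma_j=0$ for $j\le0$. Since $|\alpha_i|=(d!\,i)^{1/d}+O(1)$, Stirling's formula gives
$$\gamma_j=\frac{(d!)^{1/d}}{d+1}\,j^{1+1/d}\log j+O(j^{1+1/d}),\qquad\sum_{s\ge0}\gamma_{k-sp}=\Gamma(k)+O(k^{2+1/d}).\tag{5}$$

**Exterior products.** For functions on $\mathsf X$, let $\omega=f_1\wedge\dots\wedge f_j$ be the function $(x_1,\dots,x_j)\mapsto\det[f_a(x_b)]$. If $Kf(x')=\int\mathsf k(x,x')f(x)\lambda(\mathrm dx)$, write $K\omega=Kf_1\wedge\dots\wedge Kf_j$. Multilinearity and antisymmetry give
$$K\omega(x')=\int\omega(x)\prod_b\mathsf k(x_b,x'_b)\,\lambda^{\otimes j}(\mathrm dx)=\frac1{j!}\int\omega(x)\det[\mathsf k(x_a,x'_b)]\,\lambda^{\otimes j}(\mathrm dx).\tag{6}$$
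The Cauchy–Binet formula gives
$$\det[e^{u_a\cdot x_b}]_{a,b\le j}=\sum_{\beta_1\prec\dots\prec\beta_j}\frac{\det[u_a^{\beta_c}]\,\det[x_b^{\beta_c}]}{\beta_1!\cdots\beta_j!}.\tag{7}$$

**Polynomial emissions.** Given an integer $D$, define $\tilde g^y$ by replacing the exponential in the numerator of $g^y$ by its Taylor polynomial of degree $D$. Define $\tilde A_y$ and $\tilde U_y$ accordingly. For large $D$ and complex $y$ with $|y|_\infty\le2$, we have $|\tilde g^y/g^y-1|\le e^{-2D}$ and $|\nabla_y\tilde g^y/\tilde g^y|\le C$. Hence, for real observations, $\eta\in\mathcal D$ and $n=O(D)$,
$$\|\tilde U_{y_1}\cdots\tilde U_{y_n}\eta-U_{y_1}\cdots U_{y_n}\eta\|\le e^{-D}.\tag{8}$$
At $y=0$, the functions $g^y$ and $\tilde g^y$ have the same value and the same gradient in $y$.

**Proposition B.1.** *Under H1, the set $\mathcal A$ of all predictive densities has an $e^{-L}$-net $\mathcal N\subset\mathcal A$ with $\log|\mathcal N|\le(1+o(1))H(L)$.*

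*Proof.* Put $\delta=e^{-L}$ and $D=\lceil L\rceil$. Since $H(L+C)\sim H(L)$, it suffices to cover $\mathcal A$ by sets of diameter $C\delta$. By (3) and (8), we need only cover, for each $1\le t\le CL$, the family
$$\tilde\eta_t=\tilde U_{y_{t-1}}\cdots\tilde U_{y_0}\zeta,\qquad y\in\mathsf Y^t.$$

Each $\tilde\eta_t$ is a mixture of the functions $m(x,\cdot)$, so it is within $\delta$ of a polynomial of degree $D$. By Markov's inequality $\|\partial_iP\|\le D^2\|P\|$, there is a grid $x_1,\dots,x_N$ with $N\le CD^{2d}$ such that $\|P\|\le2\max_i|P(x_i)|$ for all these polynomials and their differences. It therefore suffices to cover the image of
$$F(y)=(\tilde\eta_t(x_i))_{i\le N}$$
by cubes of side $\delta$. This map is rational in $pt$ variables, with degree at most $tD$ and a positive common denominator.

Let $\tilde B_s$ be the backward Markov kernel from time $s$ to time $s-1$ associated with $\tilde g$. Differentiating the normalized path integral defining $\tilde\eta_t$ gives
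$$\frac{\partial\tilde\eta_t}{\partial y_{s,l}}=\tilde\eta_t\cdot\tilde B_t\cdots\tilde B_{s+1}f_{s,l}.$$
Here $f_{s,l}$ is $\partial_{y_{s,l}}\log\tilde g^{y_s}$ minus its posterior mean, so $\|f_{s,l}\|\le C$. The Markov case of Lemma C.1 bounds the $k\times k$ minors of the Jacobian of $F$ by $\exp\{-\Gamma(k)+Ck^{2+1/d}\}$. By Lemma A.1, the logarithm of the covering number is at most
$$O(L\log L)+\max_k\{kL-\Gamma(k)+Ck^{2+1/d}\}=(1+o(1))H(L).\qquad∎$$

For the lower bound, write $A=A_0$ and let $\eta^\circ\in\mathcal D$ be the fixed point of $U_0$. For $k=pn_0$, let $J_k(\eta)$ be the square matrix whose columns are the moment vectors $(\mu(x^{\alpha_j}f))_{0\le j\le k}$ of the functions
$$f=A^{n_0}\eta\qquad\text{and}\qquad f=A^i(v_l\,A^{n_0-i}\eta),\quad1\le i\le n_0,\ 1\le l\le p.$$
These functions are the value and the partial derivatives of $A_{y_1}\cdots A_{y_{n_0}}\eta$ at $y=0$. The matrix $J_k(\eta)$ is linear in $\eta$. Its determinant is the integral of their exterior product against a product of monomials. Lemma C.1 and the bound $\|f\wedge\omega\|\le(k+1)\|f\|\|\omega\|$ give, for complex $\eta$ with $\|\eta\|\le C$,
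$$|\det J_k(\eta)|\le\exp\{-\Gamma(k)+Ck^{2+1/d}\}.\tag{9}$$

**Proposition B.2.** *Assume H2, and let $\mathcal K=\{p\lfloor e^{\sqrt i}\rfloor:i\ge1\}$. For almost every $\theta$ and all sufficiently large $k\in\mathcal K$,*
$$|\det J_k(\eta^\circ)|\ge\exp\{-\Gamma(k)-k^{2+1/d}(\log k)^{1/4}\}.$$

Note that the ratio of consecutive elements of $\mathcal K$ tends to one.

*Proof.* **Step 1: holomorphy.** Fix a large cube $\mathsf K=[-R,R]^{d_\theta}$. For real $\theta$, the operator $A$ is compact on $C(\mathsf X)$ and has a strictly positive continuous kernel. By Jentzsch's theorem, its leading eigenvalue is algebraically simple and isolated. The normalized eigenfunction $\eta^\circ$ is therefore holomorphic in $\theta$ near each real point (Kato, 1976, Chapter VII, §1).

Thus $\mathcal J_k(\theta)=\det J_k(\eta^\circ)$ is holomorphic on a complex neighborhood of $\mathsf K$ that does not depend on $k$. Lemma C.1 allows complex coefficients, so (9) holds uniformly on such a neighborhood.

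**Step 2: a subfamily of networks.** In $u$, take first-layer weights $\mathrm{diag}(a_1,\dots,a_d)$, and let each later layer use the identity matrix on its first $d$ units. In $v$, let the first layer compute
$$\psi_l(x)=\tanh(w_l\cdot x+\xi_l),\qquad1\le l\le p.$$
Let its next layer use $\tau$ times the identity on these $p$ units, and any further layers the identity. All other parameters are zero. Then
$$u_i(x)=a_ix_i(1+O(a_i^2)),\qquad v_l=\tau\psi_l+O(\tau^3).$$

At $\tau=0$ we have $A\eta^\circ=\eta^\circ$. With $A$ and $\eta^\circ$ taken at $\tau=0$, define
$$\omega_0=\eta^\circ,\qquad\omega_i=A(\omega_{i-1}\wedge\psi_1\eta^\circ\wedge\dots\wedge\psi_p\eta^\circ).$$
Let $e_j=x^{\alpha_0}\wedge\dots\wedge x^{\alpha_{j-1}}$, and use the pairing $\langle\bigwedge f_a,\bigwedge f'_b\rangle=\det[\mu(f_af'_b)]$. The coefficient of $\tau^k$ in $\mathcal J_k$ is $\pm\langle e_{k+1},\omega_{n_0}\rangle$.

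**Step 3: the lowest term in $a$.** We have $\eta^\circ=1+O(|a|)$ and $u^\beta/Z_\mu(u)=a^\beta(x^\beta+O(|a|))$. In (7), the sum $\beta_1+\dots+\beta_j$ is smallest for $\prec$ exactly when the indices are $\alpha_0,\dots,\alpha_{j-1}$. By (6) and induction,
$$\omega_i=c_i\,a^{\pi_i}e_{ip+1}+\text{terms whose exponent is}\succ\pi_i,$$
where $c_0=1$, $\pi_0=0$, $\pi_i=\pi_{i-1}+\sum_{j\le ip}\alpha_j$ and
$$c_i=c_{i-1}\,\frac{\langle e_{ip+1},\,e_{(i-1)p+1}\wedge\psi_1\wedge\dots\wedge\psi_p\rangle}{\prod_{j\le ip}\alpha_j!}.\tag{10}$$

Let $(P_j)$ be the Gram–Schmidt orthonormalization of $(x^{\alpha_j})$ in $L^2(\mu)$, and put $h_j=\mu(x^{\alpha_j}P_j)>0$. Then $e_j=h_0\cdots h_{j-1}\,P_0\wedge\dots\wedge P_{j-1}$. The number $h_j$ is the distance from $x^{\alpha_j}$ to the span of the earlier monomials. For Lebesgue measure, these monomials are all orthogonal to the product Legendre polynomial of index $\alpha_j$. Since the Lebesgue density of $\mu$ is bounded below,
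$$h_j\ge e^{-C(1+|\alpha_j|)}.\tag{11}$$
By block triangularity, the numerator in (10) equals
$$\Big(\prod_{j\le ip}h_j\Big)\Big(\prod_{j\le(i-1)p}h_j\Big)D_i,\qquad D_i=\det[\mu(\psi_lP_j)]_{1\le l\le p,\ (i-1)p<j\le ip}.$$

**Step 4: the lowest term in $(w,\xi)$.** Taylor expansion gives
$$D_i=\sum_{\beta_1,\dots,\beta_p}\det[\mu(x^{\beta_l}P_j)]\prod_{l=1}^p\frac{\tanh^{(|\beta_l|)}(\xi_l)}{\beta_l!}\,w_l^{\beta_l}.$$
Order the monomials by comparing the exponents of $w_1,\dots,w_p$ successively with $\prec$, and then those of $\xi_1,\dots,\xi_p$. The determinant vanishes unless the $\beta_l$ are distinct and all $\succeq\alpha_{(i-1)p+1}$. The lowest admissible choice is $\beta_l=\alpha_{(i-1)p+l}$. For this choice the matrix is triangular, with diagonal entries $h_{(i-1)p+l}$.

For odd $n$, the $n$th Taylor coefficient of tanh has modulus $2\sum_{j\ge0}(\pi(j+\frac12))^{-n-1}\ge(2/\pi)^{n+1}$. So the lowest term of $\tanh^{(|\beta|)}(\xi)/\beta!$ has degree $0$ or $1$, and its coefficient has modulus at least $(2/\pi)^{|\beta|+2}$. The lowest monomial of $D_i$ thus has degree $O(i^{1/d})$ and a coefficient of modulus at least $\exp(-Ci^{1/d})$.

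Lowest terms multiply. Combining (5), (10), (11) and $\alpha!\le|\alpha|!$, we find in $\mathcal J_k$ a monomial in $(\tau,a,w,\xi)$ of degree $O(k^{2+1/d})$ whose coefficient has modulus at least
$$\exp\{-\Gamma(k)-Ck^{2+1/d}\}.\tag{12}$$

**Step 5: almost all weights.** By Cauchy's inequality, $|\mathcal J_k|$ is at least (12), with a larger $C$, at some point $z$ of a fixed small polydisc centered at a real interior point of $\mathsf K$. This matches (9) up to a factor $\exp(Ck^{2+1/d})$.

Apply Lemma C.2 along the complex line $s\mapsto\mathrm{Re}\,z+s\,\mathrm{Im}\,z$, which passes through $z$ at $s=\mathrm i$. We obtain a real point of $\mathsf K$ where a bound of the form (12) holds. Apply the lemma again on every segment from this point to $\partial\mathsf K$, and integrate in polar coordinates. For $t\ge1$, this gives
$$\mathrm{vol}\{\theta\in\mathsf K:\log|\mathcal J_k(\theta)|<-\Gamma(k)-tk^{2+1/d}\}\le Ce^{-ct}.$$
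With $t=(\log k)^{1/4}$, the right side is summable over $\mathcal K$. The Borel–Cantelli lemma concludes the proof, since $R$ is arbitrary. ∎

**Proposition B.3.** *Fix $\theta$ as in Proposition B.2. For large $k\in\mathcal K$, put $n_0=k/p$, $n_1=\lceil k^{1+1/d}\sqrt{\log k}\rceil$ and $n=n_0+n_1$. For every $\eta\in\mathcal D$, there is a set $G\subset\mathsf Y^n$ of volume at least $1/2$ with the following property. If $e^{-k^3}\le r\le1$, if $E\subset G$ is measurable, and if $\{U_{y_1}\cdots U_{y_n}\eta:y\in E\}$ has diameter at most $r$, then*
$$\mathrm{vol}(E)\le r^{(1-o(1))k}\,e^{(1+o(1))\Gamma(k)}.$$
*The $o(1)$ terms are uniform in $\eta$, $r$ and $E$.*

*Proof.* We use repeatedly that $nk=o(\Gamma(k))$.

**Step 1: a large minor for every initial density.** Let $\eta'=U_0^{n_1}\eta$. By (3), $\|\eta'-\eta^\circ\|\le C\rho^{n_1}$. Write $J=J_k(\eta^\circ)$ and $J'=J_k(\eta')$, and let $\lambda_0,\dots,\lambda_k$ be the eigenvalues of $J^{-1}(J'-J)$. By linearity,
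$$\det J_k(\eta^\circ+z(\eta'-\eta^\circ))=\det J\cdot\prod_i(1+z\lambda_i).$$
The bound (9) applies on the circle $|z|=\rho^{-n_1}$. Jensen's formula and Proposition B.2 give
$$\sum_i\log^+(\rho^{-n_1}|\lambda_i|)\le2k^{2+1/d}(\log k)^{1/4}.$$
Hence only $O(k(\log k)^{-1/4})$ eigenvalues have modulus at least $1/2$. Let $k'=(1-o(1))k$ be the number of the others.

The $k'$th exterior power of $J^{-1}J'$ has an eigenvalue of modulus at least $2^{-k'}$. The singular value decomposition gives
$$\|\wedge^{k'}J^{-1}\|_{\mathrm{op}}\le\|J\|_{\mathrm{op}}^{k+1-k'}/|\det J|,$$
and $\|J\|_{\mathrm{op}}\le C^k$. So some $k'\times k'$ minor of $J'$ has modulus at least $e^{-Ck^2}|\det J|$.

**Step 2: a large set of observations.** Take $D=k^3$ and consider the polynomial map
$$\Psi(\sigma,y)=\sigma\,\big(\mu(x^{\alpha_j}\tilde A_{y_1}\cdots\tilde A_{y_n}\eta)\big)_{0\le j\le k},\qquad\sigma\in[1,2].$$
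At $(1,0)$, its derivative in $(\sigma,y_1,\dots,y_{n_0})$ is $\mu(A^{n_1}\eta)\,J'$, and $\mu(A^{n_1}\eta)\ge\sigma_-^{n_1}$. Let $\Delta(y)$ be the minor of this derivative at $(1,y)$ with the rows and columns selected in Step 1. Then
$$|\Delta(0)|\ge e^{-(1+o(1))\Gamma(k)}.$$
For complex $y$ with $|y|_\infty\le2$, Lemma C.1 gives, as for (9),
$$|\Delta(y)|\le e^{-\Gamma(k'-1)+Cnk}=e^{-(1-o(1))\Gamma(k)}.$$

Apply Lemma C.2 to $s\mapsto\Delta(sy)$ for each $y\in\partial(\mathsf Y^n)$. We get $|\Delta(sy)|\ge e^{-(1+o(1))\Gamma(k)}$ on a subset of $[1/2,1]$ of measure at least $1/4$, with the same $o(1)$ for all $y$. Let $G$ be the subset of $\mathsf Y^n$ where $|\Delta|$ satisfies this bound. In polar coordinates,
$$\mathrm{vol}(G)\ge2^{np}\cdot2^{1-np}/4=1/2.$$

**Step 3: change of variables.** Let $E$ be as in the statement. By (8), the densities $\tilde U_{y_1}\cdots\tilde U_{y_n}\eta$ for $y\in E$ form a set of diameter at most $3r$. Their normalizing constants are at most $C^n$. Therefore, for some $z_*$ with $|z_*|_\infty\le1$,
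$$\Psi([1,2]\times E)\subset\{\lambda z:\ 0\le\lambda\le C^n,\ |z-z_*|_\infty\le3r\}.$$
The right side is covered by $\lceil1/r\rceil$ cubes of side $8C^nr$. Its projection on the $k'$ selected rows has volume at most $e^{Cnk}r^{k'-1}$.

Freeze the variables that do not index a selected column. By Bézout's theorem, each point has at most $(nD+1)^{k'}$ nondegenerate preimages under the resulting map of $\mathbb R^{k'}$. The Jacobian determinant of this map has modulus at least $|\Delta(y)|$, because $\sigma\ge1$. The area formula and Fubini's theorem give
$$\mathrm{vol}(E)\,e^{-(1+o(1))\Gamma(k)}\le2^{np}(nD+1)^{k'}e^{Cnk}\,r^{k'-1}.$$
This is the claimed bound. ∎

## C Technical results

**Lemma C.1.** *For $1\le i\le n$, let*
$$K_if(x')=c_i(x')\int e^{u(x)\cdot x'}f(x)\,\lambda_i(\mathrm dx),$$
*where $u$, $c_i$ and $\lambda_i$ may be complex, and $|u|_\infty$, $|c_i|$ and $|\lambda_i|(\mathsf X)$ are at most $R$, with $R\ge1$. Let $\|f_a\|\le1$ for $1\le a\le k$. Let $i_1,\dots,i_k\in\{1,\dots,n\}$, with no value taken more than $p$ times. Then*
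$$\Big\|\bigwedge_{a=1}^kK_1\cdots K_{i_a}f_a\Big\|\le\exp\{-\Gamma(k)+Ck^{2+1/d}+Cnk\},$$
*where $C$ depends only on $d$, $p$ and $R$. If the $K_i$ are Markov kernels, the term $Cnk$ can be omitted.*

*Proof.* Put $w(s)=(2dR)^s/s!$. Then $R^{|\beta|}/\beta!\le2^{-|\beta|}w(|\beta|)$, and $w(s')\le e^{2dR}w(s)$ whenever $s'\ge s$. In (7) we have $|\beta_c|\ge|\alpha_{c-1}|$, and $\sum_\beta2^{-|\beta|}=2^d$. It follows that
$$|\det[e^{u_a\cdot x_b}]_{a,b\le j}|\le(j!)^2C^j\prod_{i<j}w(|\alpha_i|)\le\exp\{-\gamma_j+Cj^{1+1/d}\}.$$

Let $\omega$ be an exterior product of $j$ functions. The second expression in (6) gives
$$\|K_i\omega\|\le\exp\{-\gamma_j+Cj^{1+1/d}\}\|\omega\|.\tag{13}$$
The first expression gives $\|K_i\omega\|\le C^j\|\omega\|$ in general, and $\|K_i\omega\|\le\|\omega\|$ for a Markov kernel. Expansion along a row gives $\|f\wedge\omega\|\le(j+1)\|f\|\|\omega\|$.

Build the product in the statement by running through $i=n,\dots,1$. At stage $i$, adjoin the functions $f_a$ with $i_a=i$, and then apply $K_i$. Use (13) at the stages where a function is adjoined, and the cruder bounds at the other stages. Counted from the last one, the stages of the first kind involve at least $k,k-p,k-2p,\dots$ functions. Since $\gamma_j$ is nondecreasing, (5) gives the result. ∎

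**Lemma C.2** (Cartan's estimate). *Let $\Omega\subset\mathbb C$ be connected and open, and let $\mathsf K\subset\Omega$ be a compact set containing $[0,1]$. There is a constant $C=C(\Omega,\mathsf K)$ with the following property. If $F$ is holomorphic on $\Omega$, $|F|\le1$, and $\max_{\mathsf K}|F|\ge e^{-N}$ with $N>0$, then for all $t\ge1$,*
$$\mathrm{vol}\{s\in[0,1]:|F(s)|<e^{-tN}\}\le Ce^{-t/C}.$$

*Proof.* We use the minimum modulus theorem (Levin, 1964, Chapter I, Theorem 11). Suppose that $F$ is holomorphic with $|F|\le1$ on $|z-z_0|\le2eR$, and that $|F(z_0)|\ge e^{-N}$. For $0<\delta<1$, the theorem gives
$$\log|F|\ge-\big(3+\log(3e/(2\delta))\big)N$$
on $|z-z_0|\le R$, outside discs whose radii sum to at most $4\delta R$.

With $\delta=1/100$, every disc of radius $R/4$ inside $|z-z_0|\le R$ contains a point where $|F|\ge e^{-CN}$. Fix $R$ small and iterate along chains of boundedly many discs in $\Omega$, starting from a maximizer of $|F|$ on $\mathsf K$. This yields a cover of $[0,1]$ by boundedly many discs of radius $R$ at whose centers $|F|\ge e^{-CN}$. Apply the theorem on each of them with $\delta=e^{-t/C'}$, for $C'$ large enough. This proves the claim for large $t$, and the remaining values of $t$ are covered by increasing $C$. ∎
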